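\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A study on power series distributions with log-convex canonical sequences motivated by Chv\'atal's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Chv\'atal's theorem, the probability that a binomial variable with $N$ trials does not exceed its integer mean $m$ is least near $m=2N/3$. Guo, Tao and Hu showed that, in a negative binomial family, the probability of falling strictly below an integer mean has no turning point: it always increases with the mean. We prove that this holds in every power series family generated by $G(z)=\exp(\sum_k c_kz^k/k)$ with $(c_k)$ nonnegative and log-convex. Hence $\inf P(X\le E[X])$ is the mass at zero of the member with mean one, when there is such a member. This gives the exact infimum for the generalized negative binomial, Borel--Tanner, Poisson--inverse Gaussian and logarithmic families. The method also extends the increasing half of Chv\'atal's theorem to non-identical trials with success probabilities at least $2/3$, and has an analogue on the real line.
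\end{abstract}

\section{Introduction and main results}

For $N\ge2$, let $q_m$ be the probability that a binomial variable with parameters $N$ and $m/N$ is at most $m$. Chv\'atal conjectured that $q_m$ is minimized at the integer nearest to $2N/3$. In fact $q_{m+1}-q_m$ has the sign of $m+\frac12-\frac{2N}3$. This was proved by Janson \cite{Ja} for large $N$; for all $N$ see Barabesi et al.\ \cite{BPR} and Sun \cite{Su}.

This theorem prompted the study of $\inf P(X\le E[X])$ over other parametric families. The cases treated include:
\begin{itemize}
\item the Poisson and geometric families (Li et al.\ \cite{LXH}; for the Poisson family see also Teicher \cite{Te});
\item the negative binomial family (Guo et al.\ \cite{GTH});
\item the Gamma, Weibull, Pareto and $F$ families (\cite{SHS}, \cite{LHZ}, \cite{ZLH});
\item the inverse Gaussian, log-normal, Gumbel and logistic families (Hu et al.\ \cite{HLZZ}).
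\end{itemize}
There are also bounds that are uniform over large classes. Feige's inequality, proved in \cite{Fu} and \cite{NW}, gives in the limit $P(X\le E[X])\ge 1/e$ for every nonnegative infinitely divisible $X$ with finite mean. Ai et al.\ \cite{AKKP} bound the opposite tail from below for discrete laws with increasing failure rate, under a local condition at the mean. Such bounds do not in general identify the infimum over a given family.

Guo et al.\ \cite{GTH} proved that the infimum over the negative binomial family of shape $r$ is $(r/(r+1))^r$. They derived this from a stronger fact: if $X_n$ is the member with mean $n$, then
\begin{equation}\label{mono}
P(X_1<1)<P(X_2<2)<P(X_3<3)<\cdots .
\end{equation}
Their proof rests on incomplete Beta integrals (for related monotonicity results on Beta laws, see Arab et al.\ \cite{AOW}). We ask the following {\bf question}: which property of the negative binomial family is responsible for (\ref{mono}), and which other families share it?

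Let $G(z)=\sum_{j\ge0}g_jz^j$ have nonnegative coefficients, $g_0=1$, $g_1>0$, and radius of convergence $R\in(0,\infty]$. Its power series family consists of the laws
$$
P(X=j)=\frac{g_jz^j}{G(z)},\qquad j=0,1,\ldots,\qquad 0<z<R.
$$
The mean $zG'(z)/G(z)$ increases strictly from $0$ to a limit $M\in(0,\infty]$. For $0<m<M$, let $z(m)$ be the parameter giving mean $m$, and let $X_m$ have the corresponding law. The family is infinitely divisible exactly when
\begin{equation}\label{canon}
G(z)=\exp\Big(\sum_{k\ge1}\frac{c_k}{k}z^k\Big),\qquad c_k\ge0,
\end{equation}
and $(c_k)$ is then called its canonical sequence. A nonnegative sequence is \emph{log-convex} if $c_k^2\le c_{k-1}c_{k+1}$ for all $k\ge2$. It is \emph{log-concave} if the reverse inequalities hold and no zero term is followed by a positive one. The negative binomial family has $G(z)=(1-z)^{-r}$ and $c_k\equiv r$, so it lies on the common boundary of the two classes.

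Our main result is the following.

\begin{thm}\label{main}
Let $G$ be given by (\ref{canon}), with $c_1>0$ and $(c_k)$ log-convex.

(i) If $n\ge1$ is an integer and $m$ is a real number with $n\le m<M-1$, then
$$
P(X_{m+1}\le n)>P(X_m\le n-1).
$$
In particular, $P(X_n<n)$ is strictly increasing over the integers $1\le n<M$.

(ii) If $M>1$, then
\begin{equation}\label{inf}
\inf_{0<m<M}P(X_m\le E[X_m])=P(X_1=0)=\frac1{G(z(1))},
\end{equation}
and the infimum is not attained.
\end{thm}

No formula for the distribution function is needed: one checks the canonical sequence and solves $zG'(z)=G(z)$.

\begin{cor}\label{examples}
(a) Fix real numbers $r>0$ and $d\ge1$. For the generalized negative binomial laws of Jain and Consul \cite{JC},
$$
P(X=j)=\frac r{r+dj}\binom{r+dj}{j}q^j(1-q)^{r+dj-j},\qquad 0<q<\frac1d,
$$
we have
$$
\inf_qP(X\le E[X])=\Big(1-\frac1{r+d}\Big)^r .
$$

(b) Let $\phi(x)=e^{ax}\prod_i(1+b_ix)/\prod_j(1-a_jx)$ be nonconstant, with finite products and $a,b_i,a_j\ge0$. Let $Z$ be the total progeny of a Galton--Watson process with $r$ ancestors and offspring generating function $s\mapsto\phi(xs)/\phi(x)$. Then, over all $x>0$ giving a subcritical offspring law,
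$$
\inf_xP(Z\le E[Z])=\phi(x_*)^{-r},
$$
where $x_*$ gives offspring mean $1/(r+1)$. For Poisson offspring (the Borel--Tanner laws) the value is $e^{-r/(r+1)}$.

(c) For the Poisson--inverse Gaussian family $G(z)=\exp\big(2r(1-\sqrt{1-z})\big)$, $r>0$,
$$
\inf P(X\le E[X])=\exp\big(\sqrt{1+4r^2}-1-2r\big).
$$

(d) For the logarithmic laws $P(Y=j)=-z^j/(j\ln(1-z))$, $j\ge1$, $0<z<1$,
$$
\inf_zP(Y\le E[Y])=\frac2{1+2y}\approx0.5693,
$$
where $y$ is the positive root of $e^y=1+2y$.
\end{cor}

\begin{rem}
(i) The case $d=1$ of (a) is the theorem of \cite{GTH}. For integers $r$ and $d$, the variable $r+dX$ is the hitting time of $r$ by a random walk with steps $1$ and $1-d$, taken with probabilities $1-q$ and $q$. Thus $d=1$ gives the Pascal laws, and $d=2$ gives the constant $(\frac{r+1}{r+2})^r$ for the simple random walk. Theorem \ref{main} also covers $G(z)=e^{az}\prod_i(1-a_iz)^{-r_i}$ and, more generally, the generalized negative binomial convolutions of \cite{Bo}, since mixtures of geometric sequences are log-convex.

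(ii) Log-convexity cannot be replaced by the assumption that $(c_k)$ is nonincreasing. Take $c_1=c_2=c_3=\frac23$ and $c_k=0$ for $k\ge4$. Then $z(2)=1$ and $z(1)<0.7$, so
$$
P(X_2<2)=\tfrac53e^{-11/9}<0.491<0.495<1/G(0.7)<P(X_1=0).
$$
Since $P(X_m\le m)\to P(X_2<2)$ as $m\uparrow2$, both parts of the theorem fail. We do not claim that log-convexity is necessary.
\end{rem}

The next theorem allows Bernoulli summands, and shows where Chv\'atal's turning point comes from.

\begin{thm}\label{bern}
Let
\begin{equation}\label{general}
G(z)=\prod_{i=1}^N(1+b_iz)\cdot\exp\Big(\sum_{k\ge1}\frac{c_k}kz^k\Big),
\end{equation}
where $N\ge1$, $b_i>0$, and $(c_k)$ is nonnegative and log-convex, possibly identically zero. Put $\pi_i(m):=b_iz(m)/(1+b_iz(m))$. If $n\ge1$ is an integer with $n+1<M$ and $\pi_i(n+\frac23)\le\frac13$ for all $i$, then
$$
P(X_{n+1}<n+1)>P(X_n<n).
$$
\end{thm}

\begin{rem}
Let $S_m$ count the successes in $N$ independent trials whose odds are fixed positive numbers multiplied by a common factor, chosen so that $E[S_m]=m$. Apply Theorem \ref{bern} to the number of failures, with $n=N-m-1$. For integers $1\le m\le N-2$, we find that
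$$
P(S_{m+1}\le m+1)>P(S_m\le m)
$$
whenever every trial has success probability at least $\frac23$ at mean $m+\frac13$. For identical trials the condition is $3m+1\ge2N$, which is exactly the range where $q_{m+1}>q_m$. The binomial families with $N=3n+1$ and $n\to\infty$ show that $\frac13$ in Theorem \ref{bern} cannot be increased. We do not extend the decreasing half of Chv\'atal's theorem.
\end{rem}

For log-concave sequences, the inequality of Theorem \ref{main}(i) is reversed on the other side of the mean.

\begin{thm}\label{concave}
Let $G$ be given by (\ref{canon}), with $c_1>0$ and $(c_k)$ log-concave, and suppose that every $X_m$ is unimodal. Then $M=\infty$, and for integers $n$ and real $m$ with $0<m\le n-1$,
$$
P(X_{m+1}\le n)<P(X_m\le n-1).
$$
In particular, $P(X_n\le n)$ is strictly decreasing over the integers $n\ge1$.
\end{thm}

By Hansen \cite{Ha}, if $(c_k)$ is log-concave and $c_2\le c_1^2$, then $(g_j)$ is log-concave, so unimodality is automatic. This covers the Neyman type A families $G(z)=\exp(r(e^z-1))$ with $r\ge1$, and the P\'olya--Aeppli families $G(z)=\exp(rz/(1-z))$ with $r\ge2$.

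Finally, we give a version on the real line.

\begin{thm}\label{cont}
Let $Y$ be a nondegenerate infinitely divisible real random variable with L\'evy measure $c(y)|y|^{-1}dy$ and any Gaussian part. Suppose that on each of $(-\infty,0)$ and $(0,\infty)$ the function $c$ is either zero, or positive and log-convex. Let $\Theta$ be the interior of $\{\theta:E[e^{\theta Y}]<\infty\}$, and let $Y_\theta$ have law $e^{\theta x}P(Y\in dx)/E[e^{\theta Y}]$. Then $P(Y_\theta\le E[Y_\theta])$ is nondecreasing in $\theta\in\Theta$.
\end{thm}

The probability is constant for the normal and Gamma families. The theorem applies to all generalized Gamma convolutions, for which $c$ is completely monotone \cite{Bo}. The inverse Gaussian case was obtained in \cite{HLZZ} from the explicit distribution function.

\section{Proof of Theorem \ref{main}}

We begin with two lemmas. They will also be used in Section 3, so we take $G$ of the form (\ref{general}) with $N\ge0$, $b_1\ge\cdots\ge b_N>0$ and $c_k\ge0$. Write
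$$
p_j(m):=P(X_m=j),\qquad V(m):={\rm Var}(X_m),\qquad D_n(m):=\sum_{j\le n}(m-j)p_j(m),
$$
with $p_j=0$ for $j<0$. Since $dm/d\ln z=V$, we have
\begin{equation}\label{deriv}
p_j'(m)=\frac{j-m}{V(m)}\,p_j(m),\qquad \frac d{dm}P(X_m\le n)=-\frac{D_n(m)}{V(m)}.
\end{equation}
Hence, for $0<m\le m'<M$,
\begin{equation}\label{step}
P(X_{m'}\le n)-P(X_m\le n-1)=p_n(m)-\int_m^{m'}\frac{D_n(t)}{V(t)}\,dt.
\end{equation}

For $n=\lfloor m\rfloor$, the number $2D_n(m)$ is the mean absolute deviation of $X_m$. In the classical families $D_n$ has a closed form, going back to de Moivre (see Diaconis and Zabell \cite{DZ}). We replace that closed form by an inequality. The tools are the usual recursion for compound Poisson probabilities, a single-crossing argument, and the following theorem.

\medskip
\noindent{\bf Unimodality theorem} (Steutel and van Harn \cite{SvH}). {\it If $\gamma_1\ge\gamma_2\ge\cdots\ge0$ and $\sum_k\gamma_k/k<\infty$, then the law with generating function $\exp(\sum_k\gamma_k(s^k-1)/k)$ is unimodal.}
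\medskip

In the two lemmas we fix $m$ and omit it from the notation. Put $z=z(m)$ and
$$
\gamma_k:=c_kz^k,\qquad T_k:=\sum_{l>k}\gamma_l,\qquad v_i:=\pi_i(1-\pi_i).
$$
Then $X_m$ is a sum of independent Bernoulli variables with parameters $\pi_1\ge\cdots\ge\pi_N$ and an independent compound Poisson variable, and
\begin{equation}\label{moments}
m=\sum_i\pi_i+\sum_{k\ge1}\gamma_k,\qquad V=\sum_iv_i+\sum_{k\ge1}k\gamma_k=\sum_iv_i+\sum_{k\ge0}T_k.
\end{equation}
Let $(p^{(i)}_j)$ be the law of this sum with the $i$th Bernoulli variable removed. All series below converge absolutely, because $z<R$.

\begin{lem}\label{ident}
For an integer $n\ge0$, put $\alpha_i:=v_i(p^{(i)}_n-p^{(i)}_{n-1})$ and $\beta_k:=\gamma_k(p_n-p_{n-k})$. Then
\begin{align}
(m-n)p_n&=\sum_i\alpha_i+\sum_{k\ge1}\beta_k,\label{id1}\\
Vp_n-D_n&=-\sum_i\pi_i\alpha_i+\sum_{k\ge1}T_k(p_n-p_{n-k}).\label{id2}
\end{align}
\end{lem}

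\begin{proof}
Differentiating $G(zs)/G(z)$ in $s$ and comparing coefficients gives
$$
jp_j=\sum_i\pi_ip^{(i)}_{j-1}+\sum_{k\ge1}\gamma_kp_{j-k}.
$$
Subtract this from $mp_j$, and use (\ref{moments}) and $p_j=(1-\pi_i)p^{(i)}_j+\pi_ip^{(i)}_{j-1}$. We get
$$
(m-j)p_j=\sum_iv_i(p^{(i)}_j-p^{(i)}_{j-1})+\sum_{k\ge1}\gamma_k(p_j-p_{j-k}).
$$
The case $j=n$ is (\ref{id1}). Summing over $j\le n$ gives
$$
D_n=\sum_iv_ip^{(i)}_n+\sum_{l\ge1}\gamma_l\sum_{k=0}^{l-1}p_{n-k}
=\sum_iv_ip^{(i)}_n+\sum_{k\ge0}T_kp_{n-k}.
$$
Now (\ref{id2}) follows from (\ref{moments}) and $p_n-p^{(i)}_n=-\pi_i(p^{(i)}_n-p^{(i)}_{n-1})$.
\end{proof}

\begin{lem}\label{key}
Let $n\ge0$ be an integer. Put $\pi:=\pi_1$ if $N\ge1$, and $\pi:=0$ if $N=0$.

(i) If $(c_k)$ is log-convex and $n\le m$, then $D_n\le\big(V+(m-n)\pi\big)p_n$.

(ii) If $N=0$, $(c_k)$ is log-concave, $X_m$ is unimodal and $n\ge m$, then $D_n\ge Vp_n$.
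\end{lem}

\begin{proof}
A log-convex sequence is either positive throughout or zero for all $k\ge2$. So in both parts $I:=\{k:\gamma_k>0\}$ is an initial segment of the positive integers, and $T_k=0$ for $k\ge1$ outside $I$. For $k\in I$ put
$$
\rho_k:=\frac{T_k}{\gamma_k}=\sum_{l\ge1}\frac{\gamma_{k+l}}{\gamma_k}\ge0.
$$
This sequence is nondecreasing in case (i) and nonincreasing in case (ii). With $k$ running through $I$, form the lists
$$
(d_j):=(\alpha_1,\ldots,\alpha_N,\beta_1,\beta_2,\ldots),\qquad
(w_j):=(-\pi_1,\ldots,-\pi_N,\rho_1,\rho_2,\ldots).
$$
By Lemma \ref{ident},
\begin{equation}\label{lists}
\sum_jd_j=(m-n)p_n,\qquad \sum_jw_jd_j=Vp_n-D_n.
\end{equation}

{\it Step 1. In case (i), $X_m$ is unimodal, and remains so after any Bernoulli summands are removed.}

The sequence $(\gamma_k)$ is log-convex and summable, hence nonincreasing. So the compound Poisson summand is unimodal by the theorem quoted above. Next, suppose that the differences $\delta_j=h_j-h_{j-1}$ of a law $(h_j)$ are nonnegative for $j\le j_0$ and nonpositive for $j>j_0$. After adding a Bernoulli variable they become $(1-\pi_i)\delta_j+\pi_i\delta_{j-1}$. These are nonnegative for $j\le j_0$ and nonpositive for $j\ge j_0+2$. So unimodality is preserved.

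{\it Step 2. In both cases, no positive term of $(d_j)$ precedes a negative term.}

Suppose $\beta_k>0$, so that $p_{n-k}<p_n$. By unimodality, $p_{n-l}\le p_{n-k}$ for $l>k$. Hence $\beta_l\ge0$.

Suppose $\alpha_i>0$. Then $p^{(i)}_{n-1}<p^{(i)}_n$, so $p^{(i)}_j$ is nondecreasing for $j\le n$. The same then holds for $p_j$, and so every $\beta_k$ is nonnegative. Now let $i<l\le N$. Let $\delta_j$ be the differences of the law obtained by removing both the $i$th and the $l$th Bernoulli variable. The assumption $\alpha_i>0$ reads
$$
\delta_n+\frac{\pi_l}{1-\pi_l}\,\delta_{n-1}>0.
$$
If $\delta_{n-1}<0$, unimodality would give $\delta_n\le0$, a contradiction. Thus $\delta_{n-1}\ge0$. Since $\pi_i\ge\pi_l$, we obtain $\delta_n+\frac{\pi_i}{1-\pi_i}\delta_{n-1}>0$, that is, $\alpha_l>0$.

{\it Step 3. Conclusion.}

Suppose first that no $d_j$ is positive. In case (i), $\sum_jd_j\ge0$ forces all $d_j$ to vanish, so $D_n=Vp_n$. In case (ii), all $w_j$ are nonnegative, so $D_n\ge Vp_n$.

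Otherwise, let $w_*$ be the weight of the first positive $d_j$. In case (i), $(w_j)$ is nondecreasing, so Step 2 gives $(w_j-w_*)d_j\ge0$ for every $j$. By (\ref{lists}),
$$
Vp_n-D_n\ge w_*(m-n)p_n\ge-\pi(m-n)p_n.
$$
In case (ii), $(w_j)$ is nonincreasing and $w_*\ge0$. The same reasoning gives $Vp_n-D_n\le w_*(m-n)p_n\le0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.} Here $N=0$, and every $p_j$ with $j\ge0$ is positive because $c_1>0$. Let $1\le n\le m\le m'\le m+1$ with $m'<M$. By (\ref{deriv}), $p_n$ is strictly decreasing on $[n,M)$. Hence (\ref{step}) and Lemma \ref{key}(i) give
\begin{equation}\label{partial}
P(X_{m'}\le n)-P(X_m\le n-1)\ge p_n(m)-\int_m^{m'}p_n(t)\,dt>0.
\end{equation}
Taking $m'=m+1$ proves (i).

For $0<m<1$ we have $P(X_m\le m)=1/G(z(m))$, which decreases strictly to $1/G(z(1))$ as $m\uparrow1$. For $1\le m<M$, put $n=\lfloor m\rfloor$. Apply (\ref{partial}) to the means $n$ and $m$, and then use (i). This gives
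$$
P(X_m\le m)=P(X_m\le n)>P(X_n<n)\ge P(X_1<1)=\frac1{G(z(1))},
$$
which proves (ii).\qed

\section{Proofs of Corollary \ref{examples} and Theorems \ref{bern} and \ref{concave}}

\noindent{\bf Proof of Corollary \ref{examples}.} Let $\phi$ be a power series with $\phi(0)=1$, and let $U(z)=z\phi(U(z))$. For $s>0$, Lagrange inversion gives
\begin{equation}\label{lagr}
\Big(\frac{U(z)}z\Big)^s=\sum_{j\ge0}\frac s{s+j}\big([x^j]\phi(x)^{s+j}\big)z^j
=\exp\Big(s\sum_{k\ge1}\frac{[x^k]\phi(x)^k}{k}z^k\Big),
\end{equation}
where $[x^j]$ denotes the coefficient of $x^j$. In each case below the means fill $(0,\infty)$, so the laws considered make up the whole family and $M=\infty$.

(a) Take $\phi(x)=(1+x)^d$, $s=r/d$ and $z=q(1-q)^{d-1}$ in (\ref{lagr}). Then $c_k=\frac rd\binom{dk}k$, which is constant if $d=1$. For $d>1$, let $\psi=\Gamma'/\Gamma$ and
$$
h(y):=y\psi'(y+1)=\int_0^\infty e^{-t}\frac{t/y}{e^{t/y}-1}\,dt,\qquad y>0.
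$$
The function $h$ is increasing, because $u/(e^u-1)$ is decreasing. Therefore
$$
\frac{\partial^2}{\partial x^2}\ln\frac{\Gamma(dx+1)}{\Gamma(x+1)\Gamma((d-1)x+1)}
=\frac{d\,h(dx)-h(x)-(d-1)h((d-1)x)}x\ge0
$$
for $x>0$, and $(c_k)$ is log-convex. The mean $rq/(1-dq)$ equals $1$ at $q=1/(r+d)$, and $P(X=0)=(1-q)^r$. Now apply (\ref{inf}).

(b) By the Otter--Dwass formula \cite{Dw},
$$
P(Z=r+j)=\frac r{r+j}\,[t^j]\Big(\frac{\phi(xt)}{\phi(x)}\Big)^{r+j}.
$$
So $Z-r$ belongs to the family (\ref{lagr}) with $s=r$ and $z=x/\phi(x)$, and $c_k=r[t^k]\phi(t)^k$.

Write $\phi(t)=\sum_l\phi_lt^l$, with $\phi_l=0$ for $l<0$. For $\phi$ of the stated form, $(\phi_l)$ is a P\'olya frequency sequence, so all minors of $A_L:=(\phi_{j-i+1})_{1\le i,j\le L}$ are nonnegative \cite[Chapter 8]{Ka}. Such a matrix has only nonnegative real eigenvalues \cite[Chapter 5]{Pi}. Hence $({\rm tr}\,A_L^k)_{k\ge1}$ is log-convex.

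A closed path of $k$ steps, each at least $-1$, stays within distance $k$ of its start. Thus $(A_L^k)_{ii}=[t^k]\phi(t)^k$ for $k<i\le L-k$, and the other diagonal entries lie between $0$ and this value. Therefore $c_k=r\lim_{L\to\infty}L^{-1}{\rm tr}\,A_L^k$ is log-convex.

If the offspring mean is $\lambda$, then $E[Z-r]=r\lambda/(1-\lambda)$, which equals $1$ at $\lambda=1/(r+1)$. Since $P(Z=r)=\phi(x)^{-r}$, the claim follows from (\ref{inf}).

(c) Here $\sum_kc_kz^k=rz/\sqrt{1-z}$, so $c_{k+1}/c_k=1-\frac1{2k}$ is increasing. The mean equals $1$ when $\sqrt{1-z}=(\sqrt{1+4r^2}-1)/(2r)$. Substitute this in (\ref{inf}).

(d) The variable $Y-1$ has $G(z)=y/z$, where $y=-\ln(1-z)$. We have
$$
1+\frac{zG'(z)}{G(z)}=\frac{e^y-1}y=\int_0^1(1-z)^{-t}dt,
\qquad\mbox{so}\qquad c_k=\int_0^1\binom{k+t-1}kdt.
$$
For $0<t<1$, the successive ratios $(k+t)/(k+1)$ of the integrand increase with $k$. By the Cauchy--Schwarz inequality, $(c_k)$ is log-convex. The mean of $Y-1$ is $1$ when $e^y=1+2y$, and then $1/G(z)=(1-e^{-y})/y=2/(1+2y)$.\qed

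\bigskip
\noindent{\bf Proof of Theorem \ref{bern}.} Let $\pi(m)=\max_i\pi_i(m)$. For $0\le u\le1$ put $w(u):=p_n(n+u)/V(n+u)$, which is positive since $n+1<M$. By (\ref{deriv}), $-p_n'(n+u)=uw(u)$. Integration by parts gives
$$
p_n(n)-\int_0^1p_n(n+u)\,du=\int_0^1u(1-u)w(u)\,du.
$$
So, by (\ref{step}) and Lemma \ref{key}(i),
\begin{equation}\label{third}
P(X_{n+1}\le n)-P(X_n\le n-1)\ge\int_0^1u\big(1-u-\pi(n+u)\big)w(u)\,du.
\end{equation}

Differentiating (\ref{moments}) with respect to $\ln z$ yields
$$
VV'=\sum_iv_i(1-2\pi_i)+\sum_{k\ge1}k^2\gamma_k\ge(1-2\pi)V,
$$
where primes denote derivatives in $m$. Also $\pi'=\pi(1-\pi)/V\in(0,1]$, and therefore
$$
(\ln\pi')'=\frac{1-2\pi-V'}V\le0.
$$
Thus $\pi$ is concave. With $\sigma:=\pi'(n+\frac23)$, the hypothesis gives $\pi(n+u)\le\frac13+\sigma(u-\frac23)$, that is,
\begin{equation}\label{tangent}
1-u-\pi(n+u)\ge(1+\sigma)\Big(\frac23-u\Big).
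\end{equation}

Since $0<\pi'\le1$, we also have $\pi(n+u)\le\frac13+\max\{u-\frac23,0\}$. Hence
$$
u+V'(n+u)\ge u+1-2\pi(n+u)\ge\frac13,\qquad 0\le u\le1.
$$
As $(\ln w)'=-(u+V')/V$, the function $w$ is strictly decreasing. Finally, $\int_0^1u(\frac23-u)\,du=0$. By (\ref{tangent}), the right side of (\ref{third}) is therefore at least
$$
(1+\sigma)\int_0^1u\Big(\frac23-u\Big)\Big(w(u)-w\big(\tfrac23\big)\Big)du,
$$
which is positive.\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{concave}.} If $R=\infty$, the mean is at least $c_1z$, so $M=\infty$. If $R<\infty$, the ratios $c_{k+1}/c_k$ decrease to $1/R$. Then $c_kR^k\ge c_1R$ for all $k$, and again $M=\infty$.

By (\ref{deriv}), $p_n$ is strictly increasing on $(0,n]$. For $m+1\le n$, (\ref{step}) and Lemma \ref{key}(ii) give
$$
P(X_{m+1}\le n)-P(X_m\le n-1)\le p_n(m)-\int_m^{m+1}p_n(t)\,dt<0.
$$
The last assertion is the case $m=n-1$.\qed

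\section{Proof of Theorem \ref{cont}}

Fix $\theta\in\Theta$, and let $\mu$ and $V$ be the mean and variance of $Y_\theta$. This variable has the same Gaussian variance $a$ as $Y$. Its L\'evy measure is $\gamma(y)|y|^{-1}dy$, where $\gamma(y)=e^{\theta y}c(y)$, and $V=a+\int|y|\gamma(y)dy<\infty$.

On each half-line, $\gamma$ is zero or log-convex, and it is integrable at infinity. So it is nonincreasing in $|y|$, and $Y_\theta$ is self-decomposable \cite[Corollary 15.11]{Sa}. Every nondegenerate self-decomposable law on the line is absolutely continuous \cite[Theorem 27.13]{Sa} and unimodal (Yamazato \cite{Ya}).

\medskip
{\it Step 1. The case $a>0$.}

The density $f$ of $Y_\theta$ is then positive and smooth, and $f'$ is bounded and integrable. Since $d\mu/d\theta=V$,
\begin{equation}\label{cder}
\frac d{d\theta}P(Y_\theta\le E[Y_\theta])=Vf(\mu)-D,\qquad
D:=\int_{-\infty}^\mu(\mu-x)f(x)dx=\frac12E|Y_\theta-\mu|.
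\end{equation}
We show that $D\le Vf(\mu)$. This inequality and the hypotheses are unchanged by reflection, so we may assume that $f$ is nonincreasing on $[\mu,\infty)$.

Differentiating the L\'evy--Khintchine formula and inverting the Fourier transform gives
\begin{equation}\label{cid}
(\mu-x)f(x)=af'(x)+\int{\rm sgn}(y)\gamma(y)\big(f(x)-f(x-y)\big)dy.
\end{equation}
Taking $x=\mu$ shows that the finite signed measure
$$
\Lambda(dy):=af'(\mu)\delta_0(dy)+{\rm sgn}(y)\gamma(y)\big(f(\mu)-f(\mu-y)\big)dy
$$
has total mass zero. Here $\delta_0$ is the unit mass at $0$.

Put $T(y)=\int_y^\infty\gamma$ for $y>0$, and $T(y)=\int_{-\infty}^y\gamma$ for $y<0$. Then $V=a+\int T$. Integrate (\ref{cid}) over $x\le\mu$; Fubini's theorem applies because $\int|f(x)-f(x-y)|dx\le|y|\int|f'|$. We obtain $D=af(\mu)+\int T(y)f(\mu-y)dy$, and hence
$$
Vf(\mu)-D=\int T(y)\big(f(\mu)-f(\mu-y)\big)dy=\int\rho\,d\Lambda.
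$$
Here $\rho(y):={\rm sgn}(y)T(y)/\gamma(y)$ if $y\ne0$ and $\gamma(y)>0$, and $\rho(y):=0$ otherwise. By log-convexity, $T/\gamma$ is nondecreasing in $|y|$ on each half-line where $\gamma>0$. So $\rho$ is nondecreasing on $\mathbb R$.

Since $f$ is nonincreasing on $[\mu,\infty)$, we have $\Lambda\le0$ on $(-\infty,0]$. Let
$$
y_0:=\inf\{y>0:f(\mu-y)<f(\mu)\},
$$
which is finite. By unimodality, $\Lambda\le0$ on $(-\infty,y_0]$ and $\Lambda\ge0$ on $(y_0,\infty)$. Therefore
$$
Vf(\mu)-D=\int\big(\rho-\rho(y_0)\big)d\Lambda\ge0.
$$
By (\ref{cder}), the theorem holds when $a>0$.

\medskip
{\it Step 2. The case $a=0$.}

Let $W$ be an independent standard normal variable and let $\varepsilon>0$. The tilt of $Y+\varepsilon W$ by $\theta$, centered at its mean, has the law of $Y_\theta-E[Y_\theta]+\varepsilon W$. By Step 1, $P(Y_\theta-E[Y_\theta]+\varepsilon W\le0)$ is nondecreasing in $\theta$. Since $Y_\theta$ has no atoms, this probability tends to $P(Y_\theta\le E[Y_\theta])$ as $\varepsilon\downarrow0$. The limit is therefore nondecreasing as well.\qed

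\end{document}
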